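\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\KL}{\mathrm{KL}}

\title{\textbf{Triangular Flows at the Minimax Rate:\\ Mixed Smoothness, Gaussian Sources,\\ and Dimension Ordering}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Triangular flows are fitted to data by minimizing a Kullback-Leibler objective over a class of smooth monotone maps. For their class of $s$-smooth maps in dimension $d$, Irons, Scetbon, Pal, and Harchaoui bounded the risk of this estimator by $n^{-\min(1/2,s/d)}$, up to a logarithm. We prove that the same estimator over the same class has worst-case risk of exact order $((\log n)^{d-1}/n)^{2s/(2s+1)}$, and that this is the minimax rate. The result holds for all $s$ and $d$ and on general convex supports. It extends to a Gaussian source on $\R^d$, and the upper bound extends to Jacobian flows. We also give matching upper and lower bounds for estimating each component of the Kn\"othe-Rosenblatt map, under mixed or H\"older smoothness. They show that the order of the coordinates affects the rate for the map, but not the rate for the density.
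\end{abstract}

\section{Introduction}

A triangular flow describes a density $f$ on $\R^d$ through a map that carries it, one coordinate at a time, to a simple source density $g$. The monotone map of this kind,
\[
S^*\#f=g,
\]
is the Kn\"othe-Rosenblatt (KR) map \cite{knothe,rosenblatt}. Given $n$ samples from $f$, it is usually estimated by minimizing an empirical Kullback-Leibler (KL) objective \cite{spantini}. Irons, Scetbon, Pal, and Harchaoui \cite[Theorem 3.5]{irons} proved that a minimizer $S^n$ over a class of $s$-smooth maps containing $S^*$ satisfies
\begin{equation}\label{eq:old}
\E\,\KL(S^n\#f|g)\lesssim
\begin{cases}
n^{-1/2},&d<2s,\\ n^{-1/2}\log n,&d=2s,\\ n^{-s/d},&d>2s.
\end{cases}
\end{equation}
Wang and Marzouk \cite{wm} obtained the faster rate $n^{-2s/(2s+d)}$ on the cube when $s>d/2$. That rate is minimax over isotropic H\"older balls, and it is the guarantee reported in the recent survey \cite[Section 3.2]{survey}. The survey also notes that matching upper and lower bounds for an estimated KR map are not available.

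Both exponents vanish as $d$ grows. However, the class of \cite{irons} bounds every derivative of order at most $s$ \emph{in each variable}, so it is much smaller than an isotropic ball. Neither analysis exploits this, and neither gives the true rate of the estimator when $d\ge2$.

\paragraph{Contributions.}
We replace all three cases of \eqref{eq:old} by
\[
\E\,\KL(S^n\#f|g)\lesssim\left(\frac{(\log n)^{d-1}}{n}\right)^{2s/(2s+1)},
\]
without changing the estimator or the class (Theorem \ref{thm:main}). No estimator does better, even in the power of the logarithm (Theorem \ref{thm:lower}). For $s=2$ and $d=10$, the exponent of $1/n$ goes from $1/5$ to $4/5$. The bound comes from an oracle inequality, which also gives nearly minimax rates in every dimension when the target is only isotropically smooth (Corollary \ref{cor:iso}). We then remove compactness of the supports for a Gaussian source (Theorem \ref{thm:gauss}) and find the minimax rate for each component of the KR map (Theorem \ref{thm:map}). The Sobolev-type and Jacobian flow bounds of \cite{irons} improve accordingly.

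\section{Triangular Flows}

\paragraph{Kn\"othe-Rosenblatt rearrangement.}
Let $f$ and $g$ be densities on convex sets $\X,\Y\subset\R^d$. A map $S$ is \emph{triangular} if $S_k$ depends only on $x_{k:d}=(x_k,\dots,x_d)$. Write $f_k$ and $F_k$ for the conditional density and cdf of $x_k$ given $x_{(k+1):d}$ under $f$, and put $F=(F_1,\dots,F_d)$. Define $g_k$, $G_k$, and $G$ in the same way from $g$. The KR map is $S^*=G^{-1}\circ F$.

\paragraph{Kullback-Leibler objective.}
Let $P$ be the law with density $f$, and let $P_n$ be the empirical law of an i.i.d.\ sample $X^1,\dots,X^n$ from $P$. For an injective $C^1$ map $S:\X\to\Y$ with nonsingular Jacobian, set
\[
p_S=(g\circ S)\,|\det\nabla S|,\qquad \psi_S=\log(f/p_S),\qquad K(S)=P\psi_S=\KL(S\#f|g).
\]
The map need not be onto, so in general $\int p_S\le1$.

We use two elementary inequalities. Let $\varphi(t)=t\log t-t+1$. If $p\ge0$ and $\int p\le1$, then $P\log(f/p)\ge\int p\,\varphi(f/p)$. Moreover $\varphi(t)\ge(\sqrt t-1)^2$, and $t\log^2t\le C_A\varphi(t)$ on $[0,A]$. Hence
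\begin{equation}\label{eq:kl}
\|\sqrt f-\sqrt p\|_2^2\le P\log\frac fp,
\qquad\text{and}\qquad
P\log^2\frac fp\le C_A\,P\log\frac fp\quad\text{if }f\le Ap.
\end{equation}

\subsection{Statistical estimator of the KR map}

Let $\fs=(s_1,\dots,s_d)$ be a vector of positive integers. Write $\alpha\preceq\fs$ if $\alpha_j\le s_j$ for all $j$, and let $\|u\|_\fs=\max_{\alpha\preceq\fs}\|D^\alpha u\|_\infty$. The standard basis vectors are $e_1,\dots,e_d$.

\begin{definition}\label{def:T}
For $L\ge M\ge1$, let $\T(\fs,M,L)$ be the set of triangular maps $S:\X\to\Y$ such that
\[
1/M\le D_kS_k\le M\qquad\text{and}\qquad\|S_k\|_{\fs+e_k}\le L\qquad(1\le k\le d),
\]
where the derivatives involved are continuous. Put $\T(\fs,M)=\T(\fs,M,M)$. The set of densities whose KR map lies in this class is
\[
\F(\fs,M)=\{p_S:S\in\T(\fs,M),\ S(\X)=\Y\}.
\]
\end{definition}

The class $\T(\fs,M)$ is exactly that of \cite[Definition 3.1]{irons}, and \eqref{eq:old} concerns $\fs=(s,\dots,s)$. An \emph{estimator over} a class $\mathcal S$ is a measurable choice $S^n\in\mathcal S$. Its optimization error is
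\[
R_n=P_n\psi_{S^n}-\inf_{S\in\mathcal S}P_n\psi_S .
\]
Our rates depend only on the smallest entry of $\fs$ and its multiplicity:
\[
s=\min_js_j,\qquad \nu=\#\{j:s_j=s\},\qquad
r_n=r_n(\fs)=\left(\frac{(\log n)^{\nu-1}}n\right)^{2s/(2s+1)}.
\]
For the empty vector we set $r_n(\emptyset)=1/n$. As in \cite{irons}, we also use the norm
\[
\|S\|_{H_f^{1,2}}^2=\sum_{k=1}^dP\big[S_k^2+(D_kS_k)^2\big].
\]

Throughout, $n$ is sufficiently large, $\|\cdot\|_2$ refers to Lebesgue measure, and $H(\epsilon,\cdot,\cdot)$ is the logarithm of the covering number. Constants and the threshold for $n$ may depend on $\X,\Y,g$ and on the fixed parameters $d,\fs,M,M_0,B,\beta,m$. They never depend on $n$, $L$, or $f$.

\section{Statistical Rates}

We work under the first assumption below, except for Theorem \ref{thm:gauss}. The second is used only where it is cited.

\begin{assumption}\label{ass:convex}
The sets $\X,\Y$ are compact and convex with nonempty interior, and $g$ is Lipschitz and strictly positive on $\Y$.
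\end{assumption}

\begin{assumption}\label{ass:cube}
We have $\X=\Y=[0,1]^d$, and $g$ is $C^\infty$ and strictly positive on the closed cube.
\end{assumption}

Assumption \ref{ass:convex} follows from Assumptions 3.1--3.3 of \cite{irons}. The main theorem is proved in this section, and the remaining proofs are in the Supplement.

\subsection{Upper bounds on metric entropy}

\begin{prop}\label{prop:entropy}
Let $\mathcal B$ be the unit ball of $\|\cdot\|_\fs$ on $\X$. For all $\epsilon>0$,
\[
H(\epsilon,\mathcal B,L^2)\lesssim\epsilon^{-1/s}\log^{\nu-1}(e+1/\epsilon),\qquad
H(\epsilon,\mathcal B,L^\infty)\lesssim\epsilon^{-1/s}\log^{2d-1}(e+1/\epsilon).
\]
For each $\lambda\ge1$ there is also a subspace of $L^2(\X)$, of dimension $\lesssim\lambda^{1/s}\log^{\nu-1}(e\lambda)$, that lies within $L^2$ distance $C/\lambda$ of every element of $\mathcal B$.
\end{prop}

For periodic functions such bounds are classical \cite{dtu}, and we transfer them to $\X$ by an extension argument. Chaining with the uniform bound alone would lose logarithms. The next lemma uses both norms, so that the uniform entropy only enters a term of lower order.

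\subsection{Convergence in Kullback-Leibler divergence}

\begin{lemma}\label{lem:ep}
Let $(h_\theta)$ be a family of functions with entropies $H_2$ in $L^2(P)$ and $H_\infty$ in the uniform norm. Let $v_\theta\ge0$, $A\ge1$, and $\delta\ge n^{-1/2}$. Suppose that $Ph_\theta^2\le Av_\theta$ and $\|h_\theta\|_\infty\le An\delta^2$ for all $\theta$, and that
\[
\frac1{\sqrt n}\int_0^\delta\sqrt{H_2(\epsilon)}\,d\epsilon+\frac1n\int_{1/n}^\infty H_\infty(\epsilon)\,d\epsilon\le A\delta^2 .
\]
Then there is a random variable $Z\ge0$ with $\E Z\le C_A\delta^2$ such that
\[
|(P_n-P)h_\theta|\le v_\theta/2+Z\qquad\text{for all }\theta.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:convex} holds, and let $f\le B$ be any density on $\X$. Let $M\le L\le Mn^s$, and let $S^n$ be an estimator over $\mathcal S=\T(\fs,M,L)$. Then
\begin{equation}\label{eq:oracle}
\E K(S^n)\le3\inf_{S\in\mathcal S}K(S)+2\,\E R_n+C\left\{L^{2/(2s+1)}r_n+\frac{L^{1/s}(\log n)^{2d}}n\right\}.
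\end{equation}
In particular, if $f\in\F(\fs,M)$ and $S^n$ is an estimator over $\T(\fs,M)$ with $\E R_n\lesssim r_n$, then
\[
\E\,\KL(S^n\#f|g)\lesssim\left(\frac{(\log n)^{\nu-1}}n\right)^{2s/(2s+1)}.
\]
\end{theorem}

\begin{proof}
Fix $S^0\in\mathcal S$, and put $h_S=\log p_{S^0}-\log p_S$ and $v_S=K(S)+K(S^0)$. We have $p_S\asymp1$ with constants independent of $L$. Thus the $h_S$ are uniformly bounded, and \eqref{eq:kl} gives $Ph_S^2\le2P\psi_S^2+2P\psi_{S^0}^2\lesssim v_S$. Since $\log g$ is Lipschitz, we have pointwise
\[
|h_S-h_{S'}|\lesssim\sum_k\big(|S_k-S'_k|+|D_kS_k-D_kS'_k|\big).
\]
The $2d$ functions $S_k$ and $D_kS_k$ lie in $L\mathcal B$, and $f\le B$. So $H_2$ and $H_\infty$ obey the bounds of Proposition \ref{prop:entropy} with $\epsilon/L$ in place of $\epsilon$.

Let $\delta^2$ be the expression in braces in \eqref{eq:oracle}. Then $\delta\ge n^{-1/2}$, $\log(e+L/\delta)\lesssim\log n$, and $\delta^{2+1/s}\ge L^{1/s}(\log n)^{\nu-1}/n$. As $s\ge1$, it follows that
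\begin{gather*}
\frac1{\sqrt n}\int_0^\delta\sqrt{H_2}\lesssim\left(\frac{L^{1/s}(\log n)^{\nu-1}}n\right)^{1/2}\delta^{1-1/(2s)}\le\delta^2,\\
\frac1n\int_{1/n}^\infty H_\infty\lesssim\frac{L^{1/s}(\log n)^{2d}}n\le\delta^2.
\end{gather*}
The second line uses that $H_\infty$ vanishes beyond a constant. We may therefore apply Lemma \ref{lem:ep}. Since $Ph_S=K(S)-K(S^0)$, rearranging its conclusion gives
\begin{equation}\label{eq:basic}
K(S)\le2P_nh_S+3K(S^0)+2Z\quad\text{for all }S\in\mathcal S,\qquad\E Z\lesssim\delta^2.
\end{equation}
Now $P_nh_{S^n}\le R_n$. Taking expectations and then the infimum over $S^0$ proves \eqref{eq:oracle}. For the last claim take $L=M$, and note that densities in $\F(\fs,M)$ are uniformly bounded and have $K(S^*)=0$.
\end{proof}

\paragraph{Optimality.}
The rate is sharp on every pair of supports for which the model is nonempty at some smaller radius.

\begin{theorem}\label{thm:lower}
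Suppose Assumption \ref{ass:convex} holds and $\F(\fs,M_0)\ne\emptyset$ for some $M_0<M$. Then
\[
\inf_{\hat p}\sup_{f\in\F(\fs,M)}\E\,P\log(f/\hat p)\gtrsim r_n,\qquad
\inf_{\hat S}\sup_{f\in\F(\fs,M)}\E\|\hat S-S^*\|^2_{H_f^{1,2}}\gtrsim r_n.
\]
The infima are over all estimators $\hat p\ge0$ with $\int\hat p\le1$ and over all map estimators $\hat S$.
\end{theorem}

If $\X=\Y\subset[-1,1]^d$, the identity map shows that every $M>1$ is allowed.

\paragraph{Isotropic smoothness.}
Assumption 3.3 of \cite{irons} only asks for derivatives of \emph{total} order at most $s$, and this does not imply $S^*\in\T((s,\dots,s),M)$ for any $M$. For example, let $g$ be uniform on $[0,1]^2$ and $f(x)=\omega(x_1+x_2)$, where $\omega>0$ is $1$-periodic with mean one and is $C^s$ but not $C^{s+1}$. Then $D_1S_1^*=f$ has no continuous derivative of order $(s,s)$.

Thus \eqref{eq:old} has to be read with the hypothesis that the class contains $S^*$. This is how the radius is chosen in \cite{irons}, the proof there uses it, and it is our hypothesis $f\in\F(\fs,M)$. Targets that are only isotropically smooth are covered by \eqref{eq:oracle} with a growing $L$. Let $\mathcal C(\beta,B)$ be the set of densities on $[0,1]^d$ with $\|f\|_{C^\beta}\le B$ and $f\ge1/B$.

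\begin{corollary}\label{cor:iso}
Suppose Assumption \ref{ass:cube} holds, $\fs=(s,\dots,s)$, and $0<\beta\le sd$. There are a constant $M$ and a sequence $L_n$ such that every estimator over $\T(\fs,M,L_n)$ with $R_n\le1/n$ satisfies
\[
\sup_{f\in\mathcal C(\beta,B)}\E K(S^n)\lesssim\left(\frac{(\log n)^{d-1}}n\right)^{2\beta/(2\beta+d)}.
\]
\end{corollary}

For $\beta=s$, this exponent exceeds that of \eqref{eq:old} whenever $d\ne2s$. Unlike \cite[Theorem 2.3]{wm}, the corollary does not need $\beta>d/2$. Where that theorem applies, it is sharper by a logarithmic factor.

\section{Log-Concavity, Dimension Ordering, Jacobian Flows}

\paragraph{Sobolev-type rates.}
Theorem 4.1 of \cite{irons} transfers \eqref{eq:old} to the $H_f^{1,2}$ norm when $g$ is strongly log-concave. On the cube, log-concavity can be dropped.

\begin{theorem}\label{thm:sobolev}
Suppose Assumption \ref{ass:convex} holds, and either $\X=\Y=[0,1]^d$ or $g$ is strongly log-concave. If $f\in\F(\fs,M)$, then $\|S-S^*\|^2_{H_f^{1,2}}\lesssim K(S)$ for all $S\in\T(\fs,M)$. Hence every estimator over $\T(\fs,M)$ with $\E R_n\lesssim r_n$ satisfies
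\[
\E\|S^n-S^*\|^2_{H_f^{1,2}}\lesssim r_n.
\]
\end{theorem}

\paragraph{Gaussian sources.}
The usual source in practice is the standard Gaussian on $\X=\Y=\R^d$, which the bounds of \cite{irons,wm} do not cover. Define $\T_\infty(\fs,M)$ as $\T(\fs,M)$, but with the bound $\|S_k\|_\infty\le M$ replaced by $|S_k(0)|\le M$. Its elements are bijections of $\R^d$. Let $\F_\infty(\fs,M)=\{p_S:S\in\T_\infty(\fs,M)\}$.

\begin{theorem}\label{thm:gauss}
Let $g$ be the standard Gaussian density, $M>1$, and $f\in\F_\infty(\fs,M)$. Every estimator over $\T_\infty(\fs,M)$ with $\E R_n\lesssim r_n$ satisfies
\[
\E K(S^n)+\E\|S^n-S^*\|^2_{H_f^{1,2}}\lesssim r_n.
\]
For both losses, $r_n$ is the minimax rate over $\F_\infty(\fs,M)$.
\end{theorem}

\paragraph{Dimension ordering.}
Once the derivatives are dropped from the loss, the rate of the density is in general no longer optimal for the map. The rate for $S_k^*$ is governed by the conditioning variables $x_{(k+1):d}$ alone.

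\begin{theorem}\label{thm:map}
Suppose Assumption \ref{ass:cube} holds, and consider either of the following models:
\begin{enumerate}
\item[(a)] $\F=\F(\fs,M)$ with $M>1$, and $\rho_{n,k}=r_n(s_{k+1},\dots,s_d)$;
\item[(b)] $\F=\mathcal C(\beta,B)$ with $\beta>0$ and $B>\max(\|g\|_{C^\beta},\|1/g\|_\infty)$, and $\rho_{n,k}=n^{-2\beta/(2\beta+d-k)}$.
\end{enumerate}
Then, for $1\le k\le d$,
\[
\inf_{\hat S}\sup_{f\in\F}\E\|\hat S_k-S_k^*\|_2^2\asymp\rho_{n,k}.
\]
A single monotone triangular estimator attains all $d$ rates. In case (a), a penalized KL estimator over $\T(\fs,M)$ attains them together with the KL rate $r_n(\fs)$.
\end{theorem}

In the H\"older model of \cite{wm}, the squared $L^2$ minimax rate for the whole map is therefore $n^{-2\beta/(2\beta+d-1)}$. This is polynomially faster than the rate for the density.

Theorem 4.3 of \cite{irons} shows that the ordering $s_1\le\dots\le s_d$ minimizes an upper bound on the KL risk. We can now compare the risks themselves.

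\begin{corollary}\label{cor:order}
Suppose Assumption \ref{ass:cube} holds and $B$ is sufficiently large. Consider the densities with $f\ge1/B$ and $\|f\|_\fs\le B$, the derivatives being continuous. For every ordering of their coordinates, the KL estimator over the correspondingly permuted class, with $M$ large and $\E R_n\lesssim r_n$, attains the minimax KL rate $r_n(\fs)$. The ordering $s_1\le\dots\le s_d$ gives the fastest minimax $L^2$ rate for every component of the associated KR map.
\end{corollary}

For two coordinates of smoothness $1$ and $5$, the KL rate is $n^{-2/3}$ in either order. The rate for the map is $n^{-10/11}$ if the rough coordinate is $x_1$, and $n^{-2/3}$ otherwise.

\paragraph{Jacobian flows.}
Let $\X=\Y$ be the closed unit ball. Let $\mathcal J_m$ consist of the maps
\[
S=U^m\circ\Sigma^m\circ\dots\circ U^1\circ\Sigma^1,\qquad U^j\in\T(\fs,M),\quad\Sigma^j\text{ orthogonal}.
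\]
For fixed $\Sigma^j$, Theorem 4.6 of \cite{irons} bounds the excess risk by the rates in \eqref{eq:old}. Here the $\Sigma^j$ may be fixed or learned.

\begin{theorem}\label{thm:flow}
Suppose Assumption \ref{ass:convex} holds and $f\le B$. Let $S^n$ be an estimator over $\mathcal S\subset\mathcal J_m$, and put $K_0=\inf_{\mathcal S}K$. Then
\[
\E K(S^n)-K_0\lesssim\min\{n^{-1/2},\,K_0+r_n\}+\E R_n.
\]
\end{theorem}

\section{Discussion}

\paragraph{Related work.}
The estimator, the map class, the Sobolev-type norm, and the strong convexity argument are due to Irons et al.~\cite{irons}. The closest later work is that of Wang and Marzouk \cite{wm}, who brought localized likelihood analysis to this problem and also treated penalized and sieved estimators. Li \cite{li} obtains their rate for conditional maps.

The form of $r_n$ is familiar from regression in tensor product spaces \cite{lin}. It reflects the entropy of periodic mixed smoothness classes, for which the upper and lower bounds are known from work of Temlyakov and others \cite{dtu,temlyakov}. We include proofs of the versions we need. Lemma \ref{lem:ep} combines standard localization \cite{bm} with Talagrand's two-metric chaining, in the form given by Dirksen \cite{dirksen}. The lower bounds use the method of Yang and Barron \cite{yb}. The Gaussian identity for $K(S)$ is the one behind Talagrand's transport inequality \cite{talagrand}, and Klartag \cite{klartag} proved related inequalities on the cube.

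The fact that a conditional cdf is estimated at a rate set by its covariates appears in Brunel, Comte, and Lacour \cite{bcl}. Park, Moon, and Kim \cite{park} find the same behavior for conditional Brenier maps with a scalar response, when the H\"older exponent in the covariates is at most one. Theorem \ref{thm:map} establishes it for all components of the KR map at once, for every order of smoothness and for non-product sources.

\paragraph{Conclusion.}
The KL estimator of \cite{irons} is minimax over its own class, and the dimension affects its rate only through a logarithm. This is an asymptotic statement, since the constants and the power of the logarithm depend on $d$. We have not determined whether the unpenalized estimator attains the rates of Theorem \ref{thm:map}, or whether the logarithm in Corollary \ref{cor:iso} is needed for this class.

\begin{thebibliography}{99}

\bibitem{survey} R.~Baptista, B.~Bloem-Reddy, and B.~Hosseini. Transport for conditional sampling: Foundations and applications. arXiv:2611.01436, 2026.

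\bibitem{bm} L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields}, 97:113--150, 1993.

\bibitem{bcl} E.~Brunel, F.~Comte, and C.~Lacour. Minimax estimation of the conditional cumulative distribution function. \emph{Sankhy\=a A}, 72, 2010.

\bibitem{dirksen} S.~Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.}, 20, 2015. arXiv:1309.3522.

\bibitem{dtu} D.~D\~ung, V.~Temlyakov, and T.~Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.

\bibitem{irons} N.~J.~Irons, M.~Scetbon, S.~Pal, and Z.~Harchaoui. Triangular flows for generative modeling: Statistical consistency, smoothness classes, and fast rates. arXiv:2112.15595, 2021.

\bibitem{klartag} B.~Klartag. Concentration of measures supported on the cube. \emph{Israel J. Math.}, 203, 2014.

\bibitem{knothe} H.~Kn\"othe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.}, 4:39--52, 1957.

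\bibitem{li} F.~Li. Mutual information estimation via triangular transport maps: Finite sample guarantees and sample allocation. arXiv:2611.00471, 2026.

\bibitem{lin} Y.~Lin. Tensor product space ANOVA models. \emph{Ann. Statist.}, 28:734--755, 2000.

\bibitem{park} S.~Park, K.-S.~Moon, and H.~Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

\bibitem{rosenblatt} M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23:470--472, 1952.

\bibitem{spantini} A.~Spantini, D.~Bigoni, and Y.~Marzouk. Inference via low-dimensional couplings. \emph{J. Mach. Learn. Res.}, 19:2639--2709, 2018.

\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.

\bibitem{temlyakov} V.~Temlyakov. On the entropy numbers of the mixed smoothness function classes. arXiv:1602.08712, 2016.

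\bibitem{wm} S.~Wang and Y.~Marzouk. On minimax density estimation via measure transport. arXiv:2207.10231, 2022.

\bibitem{yb} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.

\end{thebibliography}

\clearpage
\appendix

\noindent In this Supplement, Sections \ref{a:entropy} and \ref{a:ep} prove the two ingredients of Theorem \ref{thm:main}, and Section \ref{a:lower} proves its optimality. The later sections treat the other results in the order of the main text. We write $I_j$ for integration in the variable $x_j$ from $0$.

\section{Detailed proofs}

\subsection{Upper bounds on metric entropy}\label{a:entropy}

In the following lemma, derivatives are understood in the weak sense.

\begin{lemma}\label{lem:ext}
Let $\Omega\subset Q=(-a,a)^d$ be open and convex. Every $u$ with $\|u\|_\fs\le1$ on $\Omega$ has an extension $\bar u$ with $\|\bar u\|_\fs\le C(\fs,a)$ on $Q$.
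\end{lemma}

\begin{proof}
List the multi-indices $\alpha\preceq\fs$ as $\alpha^1,\dots,\alpha^N$ with $|\alpha^i|$ non-increasing. Starting from $u_0=u$, we construct $w_i$ on $Q$ with $\|w_i\|_\fs\le C$ such that $u_i=u_{i-1}-w_i$ satisfies $D^{\alpha^l}u_i=0$ on $\Omega$ for all $l\le i$.

Given $u_{i-1}$, write $\alpha=\alpha^i$ and $A=\{j:\alpha_j=s_j\}$. For $j\notin A$, the index $\alpha+e_j$ comes earlier in the list, so $D_jD^\alpha u_{i-1}=0$. The slices of $\Omega$ with $x_A$ fixed are convex. Hence $D^\alpha u_{i-1}(x)=v(x_A)$ almost everywhere, for a measurable $v$ with $|v|\le\|u_{i-1}\|_\fs$. Indeed, the mollifications of $D^\alpha u_{i-1}$ are constant on the slices of the inner parallel sets of $\Omega$, which are convex, and they converge almost everywhere.

Extend $v$ by zero outside the projection of $\Omega$, and set
\[
w_i(x)=\prod_{j\notin A}\frac{x_j^{\alpha_j}}{\alpha_j!}\cdot\Big(\prod_{j\in A}I_j^{s_j}v\Big)(x_A).
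\]
Then $\|w_i\|_\fs\le C\|v\|_\infty$ on $Q$, and $D^\alpha w_i=v$. An earlier index $\gamma$ has $|\gamma|\ge|\alpha|$ and $\gamma\ne\alpha$. So $\gamma_j>\alpha_j$ for some $j$, necessarily outside $A$, and therefore $D^\gamma w_i=0$. This completes the induction. Since $\alpha^N=0$, we have $u_N=0$, and $\bar u=\sum_iw_i$ is the required extension.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Extend $u\in\mathcal B$ to an open cube containing $\X$. Multiply by a fixed smooth cutoff that is compactly supported in the cube and equal to one on $\X$. It is thus enough to consider periodic functions with $\|u\|_\fs\lesssim1$.

\emph{The $L^2$ bounds.} For $z\in\mathbb Z^d$, let $\omega(z)=\prod_j(1+|z_j|)^{s_j}$. Parseval's identity gives $\sum_z\omega(z)^2|\hat u(z)|^2\lesssim1$. Choose $j_0$ with $s_{j_0}=s$. Counting the values of $z_{j_0}$ first,
\[
N(\lambda):=\#\{z:\omega(z)\le\lambda\}\le2\lambda^{1/s}\prod_{j\ne j_0}\sum_{|z_j|\le\lambda}(1+|z_j|)^{-s_j/s}\lesssim\lambda^{1/s}\log^{\nu-1}(e\lambda).
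\]
The real trigonometric polynomials with frequencies in $\{\omega\le\lambda\}$ form the required subspace.

For $0\le i<J$, the part of $u$ with frequencies in $\{2^i\le\omega<2^{i+1}\}$ has $L^2$ norm $\lesssim2^{-i}$. Cover these parts to accuracy $2^{i-2J}$. The total error, including the frequencies with $\omega\ge2^J$, is $\lesssim2^{-J}$. By the volume bound, the resulting cover has log-cardinality
\[
\lesssim\sum_{i<J}(J-i)N(2^{i+1})\lesssim2^{J/s}J^{\nu-1}.
\]
Take $2^{-J}\asymp\epsilon$.

\emph{The uniform bound.} Let $V_j$ be the univariate de la Vall\'ee Poussin operator that reproduces degree $2^j$ and has degree at most $2^{j+1}$. Put $\Delta_0=V_0$ and $\Delta_j=V_j-V_{j-1}$. These are convolution operators, uniformly bounded on $L^\infty$. For $j\ge1$, Jackson's inequality gives $\|\Delta_jw\|_\infty\lesssim2^{-js}\|w^{(s)}\|_\infty$. Applying this in each variable yields
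\[
\|(\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d})u\|_\infty\lesssim2^{-s(j_1+\dots+j_d)}.
\]
The sum of the blocks with $j_1+\dots+j_d\le J$ is therefore within $C2^{-sJ}J^{d-1}$ of $u$. It lies in a fixed space of dimension $\lesssim2^JJ^{d-1}$. For small $\epsilon$, take $2^{sJ}\asymp\epsilon^{-1}\log^{d-1}(1/\epsilon)$. The volume bound gives entropy
\[
\lesssim2^JJ^{d-1}\log(1/\epsilon)\lesssim\epsilon^{-1/s}\log^{2d-1}(1/\epsilon).\qedhere
\]
\end{proof}

\subsection{The empirical process}\label{a:ep}

We use Theorem 3.5 of \cite{dirksen}, together with inequality (4) there. Let $T$ be finite, with semi-metrics $d_1,d_2$. Suppose that for all $u\ge0$ and $t,t'\in T$,
\[
\mathbb P\big(|X_t-X_{t'}|>\sqrt u\,d_2(t,t')+u\,d_1(t,t')\big)\le2e^{-u}.
\]
Then, with a universal constant,
\begin{equation}\label{eq:dirksen}
\Big\|\sup_{t\in T}|X_t|\Big\|_{L^4}\lesssim\int_0^\infty\sqrt{H(\epsilon,T,d_2)}\,d\epsilon+\int_0^\infty H(\epsilon,T,d_1)\,d\epsilon+\sup_{t\in T}\|X_t\|_{L^4}.
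\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:ep}]
For $t\ge\delta$, choose a $4/n$-net $T$ inside $\{h_\theta:v_\theta\le t^2\}$ for the uniform norm, with $\log|T|\le H_\infty(2/n)$. Put
\[
W_t=8/n+\max_{h\in T}|(P_n-P)h|,
\]
where an empty maximum is zero. Then $|(P_n-P)h_\theta|\le W_t$ whenever $v_\theta\le t^2$.

By Bernstein's inequality, \eqref{eq:dirksen} applies to $X_h=(P_n-P)h$ with $d_2=Cn^{-1/2}\|\cdot\|_{L^2(P)}$ and $d_1=Cn^{-1}\|\cdot\|_\infty$. It also gives $\|X_h\|_{L^4}\lesssim t/\sqrt n+b/n$, where $b=\sup_\theta\|h_\theta\|_\infty$. The set $T$ has $L^2(P)$ diameter at most $2\sqrt A\,t$, and
\[
H(\epsilon,T,L^2(P))\le H_2(\epsilon/2),\qquad H(\epsilon,T,L^\infty)\le H_\infty(\max\{\epsilon/2,2/n\}).
\]
Since entropies are non-increasing, we obtain
\begin{equation}\label{eq:W}
\|W_t\|_{L^4}\lesssim\frac1{\sqrt n}\Big(t+\int_0^t\sqrt{H_2}\Big)+\frac1n\Big(1+b+\int_{1/n}^\infty H_\infty\Big).
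\end{equation}
Monotonicity also gives $\int_0^t\sqrt{H_2}\le(t/\delta)\int_0^\delta\sqrt{H_2}$, so $\|W_t\|_{L^4}\lesssim t\delta$. Define
\[
Z=W_\delta+\sum_{j\ge1}\big(W_{2^j\delta}-4^j\delta^2/8\big)_+.
\]
Each $v_\theta$ lies in $[0,\delta^2]$ or in some interval $(4^{j-1}\delta^2,4^j\delta^2]$. In both cases $|(P_n-P)h_\theta|\le v_\theta/2+Z$. Finally, $(w-a)_+\le w^4/a^3$ for $a>0$, so the $j$th summand has expectation $\lesssim4^{-j}\delta^2$.
\end{proof}

\subsection{Minimax lower bounds}\label{a:lower}

\begin{lemma}\label{lem:pack}
There is a set $\mathcal U\subset C^\infty(\R^d)$, bounded in $\|\cdot\|_\fs$ on every bounded domain, such that for small $\epsilon$,
\[
H(\epsilon,\mathcal U,L^2([0,1]^d))\gtrsim\epsilon^{-1/s}\log^{\nu-1}(1/\epsilon).
\]
\end{lemma}

\begin{proof}
Relabel the coordinates so that $s_1=\dots=s_\nu=s$. We use functions of these coordinates only. Let
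\[
\mathcal V=\{v\in C_c^\infty((0,1)^\nu):|v|\le1\},\qquad\mathcal U=\{I_1^s\cdots I_\nu^sv:v\in\mathcal V\}.
\]
Fix a nonzero $\phi\in C_c^\infty(0,1)$ with mean zero. There are $N=2^J\binom{J+\nu-1}{\nu-1}$ dyadic boxes $R=\prod_i2^{-j_i}[l_i,l_i+1]\subset[0,1]^\nu$ of volume $2^{-J}$. For each of them put
\[
b_R(x)=2^{J/2}\prod_{i=1}^\nu\phi(2^{j_i}x_i-l_i),
\]
and define $\tilde b_R$ in the same way from $\phi^{(s)}$.

Both systems satisfy a Bessel inequality, $\sum_R\langle w,b_R\rangle^2\lesssim\|w\|_2^2$, uniformly in $J$. To see this, consider the univariate system of all generations. Two elements are orthogonal unless their intervals are nested. If the intervals are nested and $i$ generations apart, the inner product is $O(2^{-3i/2})$, because the generating function is Lipschitz and has mean zero. Each interval has at most $2^i+1$ such relatives. So the Gram matrix has bounded absolute row sums and is bounded on $\ell^2$. Its $\nu$th tensor power and the principal submatrices of that power are then bounded too.

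It follows that $\mathcal A=\{(\langle v,b_R\rangle)_R:v\in\mathcal V\}$ lies in a Euclidean ball of radius $C$ in $\R^N$. We have $\sum_Rb_R^2\lesssim N$ pointwise, and $\int\sum_Rb_R^2\asymp N$. For a standard Gaussian vector $\xi$, this gives
\[
\E\sup_{a\in\mathcal A}\langle\xi,a\rangle=\E\Big\|\sum_R\xi_Rb_R\Big\|_1=\sqrt{2/\pi}\int\Big(\sum_Rb_R^2\Big)^{1/2}\ge c\sqrt N.
\]
Let $\mathcal A'$ be a maximal $c/2$-separated subset of $\mathcal A$. The left side is at most $(c/2)\sqrt N+C\sqrt{2\log|\mathcal A'|}$, so $\log|\mathcal A'|\gtrsim N$.

If $u=I_1^s\cdots I_\nu^sv$, integration by parts gives $\langle v,b_R\rangle=(-1)^{s\nu}2^{Js}\langle u,\tilde b_R\rangle$. By the Bessel inequality for $(\tilde b_R)$, functions $u$ corresponding to distinct points of $\mathcal A'$ are at $L^2$ distance $\gtrsim2^{-Js}$. Since $N\asymp2^JJ^{\nu-1}$, the claim follows.
\end{proof}

The next lemma is a special case of the method of \cite{yb}.

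\begin{lemma}\label{lem:fano}
Let $(f_u)_{u\in U}$ be densities indexed by a subset of a normed space, and let $\theta(u)$ take values in a normed space. Suppose that
\[
\KL(f_u|f_{u'})\lesssim\|u-u'\|^2\lesssim\|\theta(u)-\theta(u')\|^2,
\]
and that $H(\epsilon,U,\|\cdot\|)\asymp\epsilon^{-a}\log^b(1/\epsilon)$ for small $\epsilon$, where $a>0$ and $b\ge0$. Then
\[
\inf_{\hat\theta}\sup_{u\in U}\E\|\hat\theta-\theta(u)\|^2\gtrsim\epsilon_n^2:=\big((\log n)^b/n\big)^{2/(2+a)}.
\]
\end{lemma}

\begin{proof}
The entropy at $\epsilon_n$ is of order $n\epsilon_n^2$. Let $Q$ be the uniform mixture of the laws $f_u^{\otimes n}$ over a minimal $\epsilon_n$-net in $U$. Then $\KL(f_u^{\otimes n}|Q)\le C_1n\epsilon_n^2$ for every $u\in U$. This bounds the mutual information between $u$ and the sample under any prior. For a small constant $\eta$, the set $U$ has an $\eta\epsilon_n$-separated subset of log-cardinality at least $2C_1n\epsilon_n^2+2\log2$. Under the uniform prior on this subset, Fano's inequality shows that every decoder errs with probability at least $1/2$. Apply this to the decoder that selects the $\theta(u)$ nearest to $\hat\theta$.
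\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $S^0\in\T(\fs,M_0)$ onto $\Y$, and a closed axis-parallel cube $Q_0$ in the interior of $\X$. Let $\mathcal W$ be the set of smooth $w$, compactly supported in the interior of $Q_0$, with $\|w\|_{\fs+e_1}\le\tau$. Put $S^w=S^0+we_1$.

For small $\tau$, the map $S^w$ obeys the bounds that define $\T(\fs,M)$. It sends each chord of $\X$ parallel to $e_1$ onto the same segment as $S^0$ does, so it maps $\X$ onto $\Y$. Hence $\F(\fs,M)$ contains
\[
f_w=g(S^w)\,(D_1S_1^0+D_1w)\,\pi(x_{2:d}),\qquad\pi=\prod_{k\ge2}D_kS_k^0\asymp1.
\]
We claim that
\begin{equation}\label{eq:equiv}
\|f_w-f_{w'}\|_2\asymp\|D_1w-D_1w'\|_2.
\end{equation}
The formula for $f_w$ gives the pointwise bounds
\[
|f_w-f_{w'}|\lesssim|D_1(w-w')|+|w-w'|,\qquad|D_1(w-w')|\lesssim|f_w-f_{w'}|+|w-w'|.
\]
Integration in $x_1$ gives $\|w-w'\|_2\lesssim\|D_1(w-w')\|_2$, which proves one direction. For the other, let $x\in Q_0$ and integrate from the left face of $Q_0$:
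\[
\int^{x_1}(f_w-f_{w'})(t,x_{2:d})\,dt=\pi(x_{2:d})\int_{S_1^{w'}(x)}^{S_1^w(x)}g\big(y,S^0_{2:d}(x)\big)\,dy.
\]
The right side has absolute value $\gtrsim|w-w'|(x)$. Thus $\|w-w'\|_2\lesssim\|f_w-f_{w'}\|_2$, and \eqref{eq:equiv} follows.

The set $U=\{D_1w:w\in\mathcal W\}$ has $L^2$ entropy of order $\epsilon^{-1/s}\log^{\nu-1}(1/\epsilon)$. The upper bound is Proposition \ref{prop:entropy}. For the lower bound, translate and rescale the set $\mathcal U$ of Lemma \ref{lem:pack} to a cube $Q_1$ in the interior of $Q_0$. Take a cutoff $\chi$ that is supported in the interior of $Q_0$ and equal to one on $Q_1$. For a small constant $c$ and all $u\in\mathcal U$, the function $w=c\chi I_1u$ lies in $\mathcal W$, and $D_1w=cu$ on $Q_1$.

The densities $f_w$ agree outside $Q_0$ and are of order one on $Q_0$. Therefore
\[
\KL(f_w|f_{w'})\lesssim\|f_w-f_{w'}\|_2^2\asymp\|\sqrt{f_w}-\sqrt{f_{w'}}\|_2^2.
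\]
Apply Lemma \ref{lem:fano} with $a=1/s$ and $b=\nu-1$. The choice $\theta=\sqrt{f_w}$, together with \eqref{eq:kl}, gives the first bound. The choice $\theta=D_1S_1^w\in L^2(Q_0)$ gives the second.
\end{proof}

\subsection{Isotropic smoothness}

On the cube, if $g$ is Lipschitz and positive, then $G$ is a Lipschitz triangular bijection with $D_kG_k=g_k\asymp1$. Back substitution gives
\begin{equation}\label{eq:Ginv}
|y_k-y_k'|\lesssim\sum_{l\ge k}|G_l(y)-G_l(y')|.
\end{equation}
Under Assumption \ref{ass:cube}, $G^{-1}$ also has bounded derivatives of every order.

\begin{proof}[Proof of Corollary \ref{cor:iso}]
Define $h$ by $h^{2\beta+d}=(\log n)^{d-1}/n$. Extend $f$ to $\R^d$ with comparable H\"older norm. Convolve it at scale $h$ with a smooth compactly supported kernel whose moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish, and normalize on the cube. The resulting density $f^h\ge1/(2B)$ satisfies $\|f^h-f\|_\infty\lesssim h^\beta$, and $u=f^h$ satisfies
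\begin{equation}\label{eq:graded}
\|D^\alpha u\|_\infty\le C_\alpha h^{-(|\alpha|-\beta)_+}\qquad\text{for all }\alpha.
\end{equation}
Property \eqref{eq:graded} is preserved by marginalization and by each $I_j$. It is also preserved by products and by composition with smooth functions. This follows from the Leibniz and chain rules, because $\sum_i(t_i-\beta)_+\le(\sum_it_i-\beta)_+$ for $t_i\ge0$.

Hence \eqref{eq:graded} holds for the components of the KR map $S^h=G^{-1}\circ F^h$ of $f^h$, and for $D_kS_k^h=f_k^h/g_k(S^h)\asymp1$. It follows that $S^h\in\T(\fs,M,L_n)$ with $M$ constant and $L_n=Ch^{\beta-sd}\le Mn^s$. Moreover,
\[
K(S^h)=\KL(f|f^h)\lesssim h^{2\beta},\qquad L_n^{1/s}(\log n)^{d-1}/n\asymp h^{\beta(2s+1)/s}.
\]
Every term on the right side of \eqref{eq:oracle} is therefore $O(h^{2\beta})$.
\end{proof}

\subsection{Sobolev-type rates}

\begin{proof}[Proof of Theorem \ref{thm:sobolev}]
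Suppose first that $g$ is strongly log-concave. The class $\T(\fs,M)$ is convex, and $-\log t$ is strongly convex on $[1/M,M]$. Since $K(S^*)=0$,
\[
0\le K\big((S+S^*)/2\big)\le K(S)/2-c\|S-S^*\|^2_{H_f^{1,2}}.
\]

On the cube, put $q_k=g_k(S)D_kS_k$, so that $p_S=\prod_kq_k$ and $q_k\asymp f_k\asymp1$. Fix $x_{(k+1):d}$, and let $a$ be the value of $G_k\circ S$ at $x_k=0$. Then $G_k\circ S=a+I_kq_k$, and so
\[
0\le a\le1-\int_0^1q_k\,dx_k=\int_0^1(f_k-q_k)\,dx_k.
\]
In particular \eqref{eq:kl} applies on each fiber, and
\[
K(S)=\sum_kP\log(f_k/q_k)\gtrsim\sum_k\|f_k-q_k\|_2^2.
\]
Since $G_k\circ S^*=I_kf_k$, we also have $|G_k\circ S-G_k\circ S^*|\le2\int_0^1|f_k-q_k|\,dx_k$. By \eqref{eq:Ginv}, $\|S-S^*\|_2^2\lesssim K(S)$. The derivatives are controlled by
\[
|D_kS_k-D_kS_k^*|=\left|\frac{q_k}{g_k(S)}-\frac{f_k}{g_k(S^*)}\right|\lesssim|q_k-f_k|+|S-S^*|.
\]
As $f$ is bounded, this proves the inequality. The rate follows from Theorem \ref{thm:main}.
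\end{proof}

\subsection{Gaussian sources}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
By back substitution, the maps in $\T_\infty(\fs,M)$ are uniformly bi-Lipschitz. Hence $f(x)\lesssim e^{-c|x|^2}$, $|\psi_S(x)|\lesssim1+|x|^2$, and
\begin{equation}\label{eq:gausslip}
|\psi_S-\psi_{S'}|\lesssim(1+|x|)\sum_k\big(|S_k-S_k'|+|D_kS_k-D_kS_k'|\big).
\end{equation}

\emph{Variance.} Let $T^*=(S^*)^{-1}$ and $w=S\circ T^*-\mathrm{id}$. Then $|w(0)|+\|\nabla w\|_\infty\lesssim1$, and
\[
1+D_kw_k=(D_kS_k/D_kS_k^*)\circ T^*\in[M^{-2},M^2].
\]
In these variables,
\[
\psi_S(T^*(y))=\sum_k\big[y_kw_k+w_k^2/2-\log(1+D_kw_k)\big].
\]
Write $\E_g$ for integration against $g$. Integration by parts gives $\E_g[y_kw_k]=\E_g[D_kw_k]$. Also $t-\log(1+t)\asymp t^2$ on the range of $D_kw_k$. Therefore
\begin{equation}\label{eq:gaussK}
K(S)\asymp\sum_k\E_g\big[w_k^2+(D_kw_k)^2\big]\asymp\|S-S^*\|^2_{H_f^{1,2}}.
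\end{equation}
A second integration by parts gives $\E_g[y_k^2w_k^2]=\E_g[w_k^2]+2\E_g[y_kw_kD_kw_k]$, and so
\[
\E_g[y_k^2w_k^2]\le2\E_g[w_k^2]+4\E_g[(D_kw_k)^2].
\]
The Gaussian Poincar\'e inequality, applied to $w_k^2$, gives
\[
\E_g[w_k^4]\le(\E_g[w_k^2])^2+4\E_g[w_k^2|\nabla w_k|^2]\lesssim\E_g[w_k^2].
\]
Together these bounds show that $P\psi_S^2\lesssim K(S)$.

\emph{Entropy.} On the cube $z+[0,1]^d$, where $z\in\mathbb Z^d$, the functions $S_k$ and $D_kS_k$ have $\|\cdot\|_\fs$ norm at most $C(1+|z|)$. Cover them there in $L^2$ to accuracy $C(1+|z|)e^{|z|}\epsilon$. One ball suffices for all but finitely many $z$. By Proposition \ref{prop:entropy}, the total log-cardinality is
\[
\lesssim\sum_z(e^{|z|}\epsilon)^{-1/s}\log^{\nu-1}(e+1/\epsilon)\lesssim\epsilon^{-1/s}\log^{\nu-1}(e+1/\epsilon).
\]
If $S$ and $S'$ fall in the same balls, then \eqref{eq:gausslip} gives
\[
P(\psi_S-\psi_{S'})^2\lesssim\epsilon^2\sum_z(1+|z|)^4e^{2|z|-c|z|^2}\lesssim\epsilon^2.
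\]
So the $L^2(P)$ entropy obeys the same bound as in the compact case.

Let $\Gamma=[-\log n,\log n]^d$ and $h_S=\psi_S1_\Gamma$. Then $\|h_S\|_\infty\lesssim\log^2n$. Apply the uniform bound of Proposition \ref{prop:entropy} on the $O(\log^dn)$ unit cubes that meet $\Gamma$. With \eqref{eq:gausslip}, this bounds $\int_{1/n}^\infty H_\infty$ by a power of $\log n$.

\emph{Conclusion.} Lemma \ref{lem:ep} now applies to $(h_S)$ with $v_S=K(S)$ and $\delta^2=r_n$. The discarded part satisfies
\[
\E\sup_S|(P_n-P)(\psi_S1_{\Gamma^c})|\lesssim P\big[(1+|x|^2)1_{\Gamma^c}\big]\lesssim1/n.
\]
Since $P_n\psi_{S^n}\le R_n$, we obtain $\E K(S^n)\lesssim r_n$. The Sobolev-type bound follows from \eqref{eq:gaussK}.

For the lower bounds, repeat the proof of Theorem \ref{thm:lower} with $S^0=\mathrm{id}$. The maps $S^w$ preserve $Q_0$ and equal the identity outside it. The argument thus only uses that $g$ is Lipschitz and positive on $Q_0$.
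\end{proof}

\subsection{Dimension ordering}

\begin{proof}[Proof of Theorem \ref{thm:map}]
In both models $c_0\le f\le C$ for a known $c_0>0$, and $\rho_{n,l}\lesssim\rho_{n,k}$ for $l\ge k$. In case (a), the chain rule applied to $f=g(S^*)\prod_kD_kS_k^*$ gives $\|f\|_\fs\lesssim1$.

\emph{A pilot estimator.} Fix $k$ and write $z=x_{(k+1):d}$. Let $f_{k:d}$ be the marginal density of $x_{k:d}$, and put $\Lambda(t,z)=\int_0^tf_{k:d}(v,z)\,dv$. Then $F_k(t,z)=\Lambda(t,z)/\Lambda(1,z)$ and $\Lambda(1,z)\ge c_0$.

The functions $\Lambda(t,\cdot)$ inherit the smoothness of $f$ in $z$, uniformly in $t$. So there is a space $V\subset L^2([0,1]^{d-k})$, independent of $f$ and $t$, with
\[
\dim V\lesssim n\rho_{n,k},\qquad\operatorname{dist}(\Lambda(t,\cdot),V)^2\lesssim\rho_{n,k}.
\]
In case (a), use Proposition \ref{prop:entropy} with $\lambda=\rho_{n,k}^{-1/2}$. In case (b), use piecewise polynomials of degree $\lfloor\beta\rfloor$ on a grid with mesh of order $n^{-1/(2\beta+d-k)}$. For $k=d$, take $V=\R$.

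With an orthonormal basis $(\phi_a)$ of $V$, define
\[
\check\Lambda(t,z)=\sum_a\phi_a(z)\,\frac1n\sum_{i=1}^n1\{X_k^i\le t\}\,\phi_a(X^i_{(k+1):d}).
\]
Its mean is the projection of $\Lambda(t,\cdot)$ on $V$, and each coefficient has variance at most $\|f\|_\infty/n$. Hence $\E\|\check\Lambda(t,\cdot)-\Lambda(t,\cdot)\|_2^2\lesssim\rho_{n,k}$ for all $t$.

Let $\check F_k(t,z)$ be $\check\Lambda(t,z)/\max\{\check\Lambda(1,z),c_0\}$, clipped to $[0,1]$. Then
\[
|\check F_k-F_k|(t,z)\le c_0^{-1}\big(|\check\Lambda-\Lambda|(t,z)+|\check\Lambda-\Lambda|(1,z)\big).
\]
By \eqref{eq:Ginv}, the pilot $\check S=G^{-1}\circ\check F$ satisfies $\E\|\check S_k-S_k^*\|_2^2\lesssim\rho_{n,k}$ for every $k$.

\emph{A monotone estimator.} Put
\[
\Pi(S)=\sum_k\|S_k-\check S_k\|_2^2/\rho_{n,k},
\]
so that $\E\,\Pi(S^*)\lesssim1$. By the triangle inequality, any $\tilde S$ with $\E\,\Pi(\tilde S)\lesssim1$ attains all $d$ rates. In case (b), let $\tilde S$ minimize $\Pi$, up to an error of $1$, among the KR maps of densities in $\F$.

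In case (a), let $\tilde S$ minimize $P_n\psi_S+r_n\Pi(S)$ over $\T(\fs,M)$ up to an error of $r_n$. The unknown $f$ enters this objective only through an additive constant. In both cases the choice can be made from a countable dense subset, and so measurably. Since $\psi_{S^*}=0$, inequality \eqref{eq:basic} with $S^0=S^*$ gives
\[
K(\tilde S)+2r_n\Pi(\tilde S)\le2r_n\Pi(S^*)+2r_n+2Z.
\]
Thus $\E K(\tilde S)\lesssim r_n$ and $\E\,\Pi(\tilde S)\lesssim1$.

\emph{Lower bounds.} Fix a nonzero $\chi\in C_c^\infty(0,1)$. Let $U$ be the set of smooth functions of $z$ in the unit ball of $\|\cdot\|_{(s_{k+1},\dots,s_d)}$ in case (a), and of $C^\beta$ in case (b). For $u\in U$, set
\[
S^u(x)=x+\tau\chi(x_k)u(z)e_k,\qquad f_u=g(S^u)\big(1+\tau\chi'(x_k)u(z)\big).
\]
For a small constant $\tau$, the map $S^u$ is a monotone triangular bijection of the cube, so it is the KR map of $f_u$. Also $f_u\in\F$: in case (a) because $M>1$, and in case (b) because $\|f_u-g\|_{C^\beta}\lesssim\tau$. Since $|f_u-f_{u'}|\lesssim|u-u'|$,
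\[
\KL(f_u|f_{u'})\lesssim\|u-u'\|_2^2\asymp\|S_k^u-S_k^{u'}\|_2^2.
\]
For $k<d$, apply Lemma \ref{lem:fano} with $\theta(u)=S_k^u$. In case (a), the entropy of $U$ is given by Proposition \ref{prop:entropy} and Lemma \ref{lem:pack} in dimension $d-k$. In case (b), it has the classical Kolmogorov-Tikhomirov order $\epsilon^{-(d-k)/\beta}$. For $k=d$, apply Le Cam's two-point bound to the constants $u=0$ and $u=n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:order}]
Fix an ordering, relabel $\fs$ accordingly, and call the class of densities $\mathcal D$. By the chain rule, $\F(\fs,2)\subset\mathcal D$ for large $B$. Conversely, if $f\in\mathcal D$, then $f_k\asymp1$ and $\|f_k\|_\fs\lesssim1$. So $F_k,\dots,F_d$ are bounded in $\|\cdot\|_{\fs+e_k}$. Since $S_k^*$ is a fixed smooth function of them, $\mathcal D\subset\F(\fs,M)$ for large $M$. Theorems \ref{thm:main}, \ref{thm:lower}, and \ref{thm:map} therefore give the minimax rates over $\mathcal D$.

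The rate $r_n(\fs)$ is invariant under permutations. Among all choices of $d-k$ entries of $\fs$, the $d-k$ largest have the greatest minimum. Among the choices with that minimum, they also give it the least multiplicity. Hence the increasing order minimizes every $\rho_{n,k}$.
\end{proof}

\subsection{Jacobian flows}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
Every $S\in\mathcal J_m$ is injective, with $p_S\asymp1$ and $\int p_S\le1$. Let $x^j$ denote the argument of $U^j$, as a function of $x$. Then
\[
\log p_S=\log g(S)+\sum_{j,k}\log D_kU_k^j(x^j).
\]
The map $x\mapsto x^j$ is injective, and its Jacobian determinant is at least $M^{-dm}$ in absolute value. So $\|v(x^j)\|_q\lesssim\|v\|_q$ for $q\in\{2,\infty\}$.

Let $\bar S$ be a second flow. Let $\phi$ be $U_k^j$ or $D_kU_k^j$, and let $\bar\phi$ be its counterpart for $\bar S$. These functions are uniformly Lipschitz, so
\[
\|\phi(x^j)-\bar\phi(\bar x^j)\|_q\lesssim\|\phi-\bar\phi\|_q+\|x^j-\bar x^j\|_q.
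\]
Induction on $j$ gives
\[
\|\log p_S-\log p_{\bar S}\|_q\lesssim\sum_j\|\Sigma^j-\bar\Sigma^j\|+\sum_{j,k}\big(\|U_k^j-\bar U_k^j\|_q+\|D_kU_k^j-D_k\bar U_k^j\|_q\big).
\]
The orthogonal matrices contribute entropy $O(\log(1+1/\epsilon))$. Both entropy bounds in the proof of Theorem \ref{thm:main} thus hold with $L=M$, and that proof gives
\[
\E K(S^n)\le3K_0+2\,\E R_n+Cr_n.
\]
For the other bound, fix $S^0\in\mathcal S$ and note that $K(S^n)-K(S^0)\le R_n+\sup_S|(P_n-P)h_S|$. The $v_S$ are bounded, so we may use \eqref{eq:W} with a constant $t$. The supremum then has expectation $\lesssim n^{-1/2}+(\log n)^{2d}/n\lesssim n^{-1/2}$. Taking the infimum over $S^0$ finishes the proof.
\end{proof}

\end{document}
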